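# A Markov Chain with Memory for Preference Alignment: the Sharp Threshold $\pi^2/4$

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Chain from Human Feedback (MCHF) draws each output by tilting a reference model toward outputs preferred to the previous one. Koriyama and Liang showed that its stationary distribution matches Nash Learning from Human Feedback (NLHF) to first order as the non-transitivity $\|U\|_\oplus$ of the utility tends to zero. We ask whether the difference disappears for a *fixed* antisymmetric utility when the chain conditions on its last $k$ outputs. With equal weights on these outputs there is a sharp threshold. If $\|U\|_\oplus\le\pi^2/4$, the stationary distribution converges to the NLHF equilibrium as $k\to\infty$, uniformly over output spaces and reference models, at the optimal rate $1/k$ below the threshold. For every larger bound on $\|U\|_\oplus$, there is a finite example whose bias does not vanish. The failure is caused by abrupt forgetting: a window that tapers strictly convexly to zero achieves the rate $1/k$ for every bounded antisymmetric utility. The main step is a global stability estimate for a nonlinear delay equation, valid up to and including the worst-case threshold of linear stability.

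## 1 Introduction

A generative model that revises its answer usually sees several earlier drafts, and its context window limits how many. We study what such a revision process samples from when it is driven by pairwise preferences. Throughout, $\mu_{\mathsf{ref}}$ is a reference distribution on a standard Borel space $\mathcal X$. The utility $U(x,y)=-U(y,x)$ is bounded, and it is large when $y$ is preferred to $x$.

### 1.1 Nash learning and Markov chains from human feedback

NLHF [11] selects the equilibrium of a KL-regularized game with payoff $U$. This is the unique solution of
$$\mu_{\mathsf{NL}}(dy)\propto\exp\Bigl(\int\mu_{\mathsf{NL}}(dx)U(x,y)\Bigr)\mu_{\mathsf{ref}}(dy).$$
MCHF, introduced by Koriyama and Liang [9], selects the stationary distribution $\mu_{\mathsf{MC}}$ of the kernel $\mathsf P(x,dy)\propto e^{U(x,y)}\mu_{\mathsf{ref}}(dy)$. They compare the two methods through the seminorm
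$$\|U\|_\oplus=\inf_{g,f}\|U-g\oplus f\|_\infty,\qquad (g\oplus f)(x,y)=g(x)+f(y).$$
They prove that $d_{\mathsf{TV}}(\mu_{\mathsf{MC}},\mu_{\mathsf{NL}})=o(\|U\|_\oplus)$ as $\|U\|_\oplus\to0$. They also prove that the regularized best response is a contraction when $\|U\|_\oplus<1$. Wang [14] gives a spectral contraction criterion for finite logit systems. In a different direction, Hosseini, Mandal and Zhang [8] approximate the unregularized equilibrium at inference time by solving a game on reference samples, with guarantees that depend on coverage.

### 1.2 Learning in games with bounded memory

Responding noisily to past play is a classical learning rule. With the *entire* history it is stochastic fictitious play, which converges in finite zero-sum games [7]. Finite windows go back at least to Young [16], and recency weights are studied in [1, 3].

The closest work on finite windows is by Burridge, Gao and Mao [6] and Burridge [5]. Using linearized delay equations and simulations, they find that long memories produce limit cycles in particular small games, including rock–paper–scissors. That a window can destabilize play is therefore known. To our knowledge, no sharp condition for global convergence over a class of games has been established.

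### 1.3 Our contribution: MCHF with a context window

We let the chain tilt $\mu_{\mathsf{ref}}$ by a weighted average of $U(X_{n-1},\cdot),\dots,U(X_{n-k},\cdot)$. We write $\mu^k$ for the stationary law of one output, so that $\mu^1=\mu_{\mathsf{MC}}$. If the window behaved like an independent sample from $\mu^k$, the limit $k\to\infty$ would be $\mu_{\mathsf{NL}}$. We determine when this limit is correct.

**A sharp threshold for the flat window.** With equal weights, $\mu^k\to\mu_{\mathsf{NL}}$ for all instances with $\|U\|_\oplus\le L$ if and only if $L\le\pi^2/4$. This range goes beyond the reach of any contraction argument for the best response.

**No threshold for tapered windows.** With weights that decrease strictly convexly to zero, the error is $O(1/k)$ for every utility. The constant is polynomial in $\|U\|_\oplus$. It does not depend on $\mathcal X$, $\mu_{\mathsf{ref}}$ or the additive part of $U$.

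**Notation.** We write $L=\|U\|_\oplus$ and $L_*=\pi^2/4$. Densities, norms and the bilinear pairing $\langle f,g\rangle=\int fg$ are taken with respect to $\mu_{\mathsf{ref}}$. We set
$$U^\star a(y)=\int\mu_{\mathsf{ref}}(dx)U(x,y)a(x),\qquad \omega(a,b)=\langle U^\star a,b\rangle,\qquad \mathsf s(h)=\frac{e^h}{\int e^h}.$$
The form $\omega$ is antisymmetric. For a path $a_t$, let $(w*a)_t=\int_0^1w(s)a_{t-s}\,ds$. Unless stated otherwise, constants $C,c>0$ depend only on the profile $w$ defined below.

## 2 Definition of the windowed chain

**Definition 2.1.** A *profile* is a nonnegative function $w\in C^2[0,1]$ with $\int_0^1w=1$. For $1\le j\le k$, put $w_j=\int_{(j-1)/k}^{j/k}w$. The *windowed chain* is
$$\mathbb P(X_n\in dy\mid X_{n-1},X_{n-2},\dots)\propto e^{H_n(y)}\mu_{\mathsf{ref}}(dy),\qquad H_n=\sum_{j=1}^kw_jU(X_{n-j},\cdot).$$
The profile is *flat* if $w\equiv1$. It is *tapered* if $w(1)=0$ and $w''>0$ on $[0,1]$, as for $w(s)=3(1-s)^2$.

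Each step samples from the normalized weighted geometric mean of the kernels $\mathsf P(X_{n-j},\cdot)$. The last $k$ outputs form a Markov chain whose $k$-step kernel dominates a positive multiple of $\mu_{\mathsf{ref}}^{\otimes k}$. It therefore has a unique stationary law, and $\mu^k$ denotes the law of $X_0$ under it.

## 3 Convergence to the NLHF equilibrium

### 3.1 The flat window

**Theorem 3.1.** *For the flat profile, if $\|U\|_\oplus\le\pi^2/4$, then for all $k\ge1$,*
$$d_{\mathsf{TV}}(\mu^k,\mu_{\mathsf{NL}})\le C\min\left\{\frac{\|U\|_\oplus^2}{(\pi^2/4-\|U\|_\oplus)^2\,k},\ k^{-1/3}\right\},$$
*where $C$ is an absolute constant.*

At $k=1$ this contains the first-order agreement of the two equilibria found in [9]. The constant $\pi^2/4$ cannot be increased.

**Theorem 3.2.** *For every $L'>\pi^2/4$, there are a finite space with uniform $\mu_{\mathsf{ref}}$ and an antisymmetric $U$ with $\|U\|_\oplus\le\|U\|_\infty\le L'$ such that, for the flat profile,*
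$$\liminf_{k\to\infty}d_{\mathsf{TV}}(\mu^k,\mu_{\mathsf{NL}})>0.$$

Consider the usual NLHF utility $U(x,y)=\gamma(\mathcal P(x\prec y)-1/2)$. The two theorems say that long flat windows recover NLHF for every preference model $\mathcal P$ exactly when $\gamma\le\pi^2/2$.

To see where the constant comes from, measure time in windows. For large $k$ the conditional density approximately solves
$$p_t=\mathsf s\bigl(U^\star(w*p)_t\bigr).\tag{1}$$
The linearized best response has imaginary eigenvalues $i\alpha$, and the isoperimetric inequality gives $|\alpha|\le2L/\pi$. Under a flat window, a mode becomes unstable once $|\alpha|$ exceeds $\pi/2$. These two values meet at $L=\pi^2/4$.

This calculation is local and does not exclude large cycles at smaller $L$. Contraction cannot exclude them either, since $|\alpha|$ can exceed $1$ as soon as $L>\pi/2$. The same gap between local and global stability was the subject of Wright's conjecture for the delayed logistic equation [15, 4]. We close it for (1) by an energy estimate for $\sqrt{p_t}$, which also gives a guarantee without stationarity.

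**Proposition 3.3.** *For every $\eta>0$ there are $T$ and $k_0$, depending only on $\eta$, with the following property. If $\|U\|_\oplus\le\pi^2/4$ and the flat chain starts from $k\ge k_0$ independent reference samples, then $d_{\mathsf{TV}}(\mathrm{Law}(X_n),\mu_{\mathsf{NL}})\le\eta$ for all $n\ge Tk$.*

### 3.2 Tapered windows

The threshold disappears if old outputs are discounted before they leave the window.

**Theorem 3.4.** *For every tapered profile, every bounded antisymmetric $U$ and all $k\ge1$,*
$$d_{\mathsf{TV}}(\mu^k,\mu_{\mathsf{NL}})\le C\,\frac{\|U\|_\oplus^2(1+\|U\|_\oplus)^8}{k}.$$

The algorithm does not need to know $\|U\|_\oplus$. Convexity of a memory kernel was used as a source of stability by Levin and Nohel [10], for a scalar delay equation. Our proof combines their idea with antisymmetry to obtain an entropy identity. No choice of profile improves the dependence on $k$.

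**Proposition 3.5.** *For every $L>0$ there are a finite instance with $\|U\|_\oplus\le L$ and a constant $c_L>0$ such that $d_{\mathsf{TV}}(\mu^k,\mu_{\mathsf{NL}})\ge c_L/k$ for all profiles and all $k$.*

## 4 Discussion

MCHF and NLHF are the two ends of one family of chains, indexed by the length of a tapered window. For a flat window, the same holds over a ball of $\|\cdot\|_\oplus$ precisely when its radius is at most $\pi^2/4$.

We do not claim that the rate $k^{-1/3}$ at the threshold, or the exponent $8$ in Theorem 3.4, is optimal. We also assume access to a sampler for the tilted reference model. The tilt here has $k$ terms, where MCHF has one.

## Appendix A. Reduction to the delay equation

### A.1 Normalization and two softmax estimates

Let $\phi(y)=\int\mu_{\mathsf{NL}}(dx)U(x,y)$ and
$$V(x,y)=U(x,y)+\phi(x)-\phi(y)=\int\mu_{\mathsf{NL}}(dz)\bigl(U(x,y)+U(y,z)+U(z,x)\bigr).$$
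By [9, Proposition 2.5], the last integrand is at most $3L$ in absolute value almost everywhere. We have $\mu_{\mathsf{NL}}\propto e^\phi\mu_{\mathsf{ref}}$. Hence replacing $(U,\mu_{\mathsf{ref}})$ by $(V,\mu_{\mathsf{NL}})$ leaves the chain, the equilibrium and $L$ unchanged. We may therefore assume
$$\mu_{\mathsf{ref}}=\mu_{\mathsf{NL}},\qquad U^\star1=0,\qquad\|U\|_\infty\le3L.$$
The case $L=0$ is then trivial, so we take $L>0$.

For $p_\theta=\mathsf s(h+\theta e)$, direct differentiation gives
$$\|\partial_\theta p_\theta\|_1\le\langle p_\theta,e^2\rangle^{1/2}\le\|e\|_\infty,\qquad\|\partial_\theta^2p_\theta\|_1\le2\langle p_\theta,e^2\rangle.\tag{2}$$
Next let $p=\mathsf s(h)$. Pinsker's inequality in both directions, together with $\omega(p,p-1)=0$, gives
$$\|p-1\|_1^2\le\langle h,p-1\rangle=\langle h-U^\star p,p-1\rangle.$$
Consequently,
$$\|p-1\|_1\le\|h-U^\star p\|_\infty,\qquad\|h\|_\infty\le(1+3L)\|h-U^\star p\|_\infty.\tag{3}$$

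### A.2 The chain as an approximate solution

To a path $t\mapsto h_t\in L^\infty$ we attach
$$p_t=\mathsf s(h_t),\qquad r_t=h_t-U^\star(w*p)_t.$$
The residual $r$ measures the failure of (1). By (3),
$$\|h_t\|_\infty\le(1+3L)\bigl(\|r_t\|_\infty+3L\|(w*p)_t-p_t\|_1\bigr).\tag{4}$$

A *stationary path* is a random, continuous, piecewise $C^1$ path $(h_t)_{t\in\mathbb R}$ with shift-invariant law, such that $h$ and $\dot h$ have deterministic bounds. We will repeatedly use that a bounded, stationary, uniformly Lipschitz process $F$ satisfies $\mathbb E\dot F_0=\mathbb E(F_1-F_0)=0$.

For the stationary windowed chain, define
$$u_t=\mathsf s(H_{\lfloor kt\rfloor}),\qquad h_t=U^\star(w*u)_t,\qquad e_n=H_n-h_{n/k},\qquad\varepsilon^2=\frac{L^2(1+L)}k.$$

**Lemma A.1.**

1. *For every $t$, we have $\mathbb E\|u_t-p_t\|_1^2\le C\varepsilon^2$ and $\mathbb E\|r_t\|_\infty^2+\mathbb E\|\dot r_t\|_\infty^2\le CL^2\varepsilon^2$.*
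2. *After an independent uniform time shift in $[0,1/k]$, $h$ is a stationary path, and*
$$d_{\mathsf{TV}}(\mu^k,\mu_{\mathsf{NL}})\le C(1+L)\bigl(\varepsilon^2+\mathbb E\|h_0\|_\infty^2\bigr).$$

*Proof.* For fixed $y$,
$$e_n(y)=\sum_{j=1}^kw_j\bigl(U(X_{n-j},y)-U^\star\mathsf s(H_{n-j})(y)\bigr)$$
is a sum of martingale differences bounded by $6Lw_j$. Since $\sum w_j^2\le C/k$, Azuma's inequality gives $\mathbb E\exp(ck\,e_n(y)^2/L^2)\le2$. Let $v\le e^{6L}$ be any random density, possibly depending on the chain. The inequality $\langle v,f\rangle\le\int v\log v+\log\int e^f$ and Jensen's inequality yield
$$\mathbb E\langle v,e_n^2\rangle\le\frac{L^2}{ck}(6L+\log2)\le C\varepsilon^2.\tag{5}$$
This applies to the softmax of any field bounded by $3L$. By (2), $\mathbb E\|u_{n/k}-p_{n/k}\|_1^2\le C\varepsilon^2$.

The formula
$$\tfrac d{dt}(w*a)_t=w(0)a_t-w(1)a_{t-1}+(w'*a)_t\tag{6}$$
shows that $h$ is $CL$-Lipschitz, which extends the last bound to all $t$. Since $r=U^\star(w*(u-p))$, formula (6) also gives the bounds on $r$ and $\dot r$.

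For the second part, work first without the shift. The density of $\mu^k$ is $\bar p=\mathbb E\,\mathsf s(H_0)$, and $\bar H:=\mathbb EH_0=\mathbb Eh_0=U^\star\bar p$. Expand $\mathsf s(H_0)$ around $\bar H$. The linear term has mean zero, and $H_0-\bar H=e_0+h_0-\mathbb Eh_0$. So (2) and (5) give
$$\|\bar p-\mathsf s(\bar H)\|_1\le C\bigl(\varepsilon^2+\mathbb E\|h_0\|_\infty^2\bigr).$$
By (3), $\|\mathsf s(\bar H)-1\|_1\le3L\|\bar p-\mathsf s(\bar H)\|_1$, and the claimed bound follows.

The law of $h$ is invariant under shifts by $1/k$, so the random shift makes it stationary. The shift moves $h_0$ by at most $CL/k\le C\varepsilon$. ∎

## Appendix B. Proof for Section 3.1: convergence

Here $w\equiv1$. We write $d_t=p_t-p_{t-1}$, so that $\dot h=U^\star d+\dot r$. For $L\le L_*$, (2) and (4) give
$$\|h_t\|_\infty\le C\|r_t\|_\infty+C\int_{t-1}^t\bigl(\|d_s\|_1+\|\dot r_s\|_\infty\bigr)ds.\tag{7}$$
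The main estimate is the following.

**Lemma B.1.** *If $L\le L_*$, every stationary path satisfies*
$$(L_*-L)\,\mathbb E\|d_0\|_1^2+\mathbb E\|d_0\|_1^4\le C\mathcal E,$$
*where $\mathcal E=\mathbb E\bigl[\|\dot r_0\|_\infty\bigl(\|\dot r_0\|_\infty+\|d_0\|_1+\|d_{-1}\|_1\bigr)\bigr]$.*

### B.1 Proof of Theorem 3.1

Apply Lemma B.1 to the path of Lemma A.1, and set $D^2=\mathbb E\|d_0\|_1^2$. We obtain
$$(L_*-L)D^2+D^4\le C\varepsilon(\varepsilon+D).$$
Since $\varepsilon\le CL/\sqrt k\le C$, this implies $D\le C\min\{\varepsilon/(L_*-L),\varepsilon^{1/3}\}$. By (7), $\mathbb E\|h_0\|_\infty^2\le C(D^2+\varepsilon^2)$. Lemma A.1(2) finishes the proof. ∎

### B.2 Proof of Lemma B.1

We need two elementary lemmas. The first is a continuous form of Pick's bound [12] for skew-symmetric matrices.

**Lemma B.2.** *If $m$ is a positive density and $\int d=0$, then*
$$\operatorname{Var}_m(U^\star d)\le\frac{L^2}{L_*}\int\frac{d^2}m.$$

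*Proof.* Let $\int f=0$, and put $v=(d,f):\mathcal X\to\mathbb R^2$. Then
$$\omega(d,f)=\frac12\iint U(x,y)\det(v(x),v(y)).$$
Subtracting an additive function from $U$ does not change this integral. Hence $|\omega(d,f)|\le\frac L2\iint|\det(v(x),v(y))|$.

For vectors $v_i\in\mathbb R^2$, the polygon $\sum_i[0,v_i]$ has area $\sum_{i<j}|\det(v_i,v_j)|$ and perimeter $2\sum_i|v_i|$. The isoperimetric inequality, approximation of $v$ by simple functions, and Cauchy–Schwarz give
$$|\omega(d,f)|\le\frac L\pi\Bigl(\int|v|\Bigr)^2\le\frac L\pi\int\frac{d^2+f^2}m.$$
Replacing $(d,f)$ by $(\theta d,f/\theta)$ and optimizing over $\theta$ yields
$$|\omega(d,f)|\le\frac{2L}\pi\Bigl(\int\frac{d^2}m\Bigr)^{1/2}\Bigl(\int\frac{f^2}m\Bigr)^{1/2}.$$
Now take $f=m\,(U^\star d-\langle m,U^\star d\rangle)$. ∎

**Lemma B.3.** *The function $G(x)=L_*\frac{\sin x}x-\cos x$ satisfies $G^2\le L_*$ on $\mathbb R$.*

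*Proof.* The function $G$ is even, and $x^2G'(x)=L_*x\cos x-(L_*-x^2)\sin x$.

All nonconstant Taylor coefficients of $x\cot x$, as a series in $x^2$, are negative. It is thus concave in $x^2$, which gives the Becker–Stark inequality [2]: $x\cot x\ge1-x^2/L_*$ on $(0,\pi/2]$. So $G$ increases on this interval from $L_*-1>0$ to $\pi/2=\sqrt{L_*}$.

At a critical point $x\ge\pi/2$, put $v=x^2-L_*\ge0$. The vector $(\cos x,\sin x)$ is parallel to $(-v,L_*x)$. Therefore
$$G(x)^2=\frac{(L_*^2+v)^2}{v^2+L_*^2v+L_*^3}\le L_*,$$
where we used $L_*>2$. Finally, $\limsup_{x\to\infty}G(x)^2=1<L_*$. ∎

We turn to Lemma B.1. Write $[F]=\mathbb E\int F\,d\mu_{\mathsf{ref}}$, and set
$$p=p_t,\qquad q=p_{t-1},\qquad m=\frac{p+q}2,\qquad\xi=\frac{\dot p}p,\qquad\psi=\frac{\dot q}q,$$
$$a=\sqrt p,\qquad b=\sqrt q,\qquad\sigma=a+b,\qquad\delta=a-b,\qquad\zeta=\delta/\sigma.$$
Define
$$I=[p\xi^2]=[q\psi^2],\qquad R=[q(\xi+\psi)^2].$$
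We bound $I/4+R/8$ from above and from below.

**Step 1: two consequences of antisymmetry.** We have $\xi=\dot h-\langle p,\dot h\rangle$, $\langle q,\psi\rangle=0$ and $\omega(d,d)=0$. Hence
$$\langle q,\xi\rangle=-\langle d,\dot h\rangle=-\langle d,\dot r\rangle,\qquad\bigl|[q(\xi+\psi)]\bigr|\le\mathcal E.\tag{8}$$
Moreover,
$$\omega(d,\dot p+\dot q)=\omega(p,\dot p)-\omega(q,\dot q)+\tfrac d{dt}\omega(p,q)$$
has mean zero by stationarity. Using $\|\dot p_t\|_1\le3L\|d_t\|_1+\|\dot r_t\|_\infty$, we obtain
$$I+[q\xi\psi]=[\dot h(\dot p+\dot q)]=[\dot r(\dot p+\dot q)]=O(\mathcal E).$$
Expanding $R$ now gives $[q\xi^2]=I+R+O(\mathcal E)$. Thus $[m\xi^2]=I+R/2+O(\mathcal E)$.

**Step 2: the upper bound.** We have $\langle m,\xi^2\rangle=\operatorname{Var}_m(U^\star d+\dot r)+\langle m,\xi\rangle^2$, and $|\langle m,\xi\rangle|\le\|\dot r\|_\infty$ by (8). Also $d^2/(4m)=\delta^2/(1+\zeta^2)$. Lemma B.2 therefore gives
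$$\frac I4+\frac R8\le\frac{L^2}{L_*}\Bigl[\frac{\delta^2}{1+\zeta^2}\Bigr]+C\mathcal E.\tag{9}$$

**Step 3: a linear inequality in time.** Let $F=L_*\delta-\dot\sigma/2$. The term $\dot\sigma$ plays the role of a Popov multiplier [13]. The process $a_t$ is stationary in $L^2(\mathbb P\otimes\mu_{\mathsf{ref}})$, and $F$ is obtained from it by the Fourier multiplier
$$L_*(1-e^{-i\theta})-\tfrac{i\theta}2(1+e^{-i\theta})=i\theta\,e^{-i\theta/2}G(\theta/2).$$
The spectral representation and Lemma B.3 give $[F^2]\le L_*[\dot a^2]=L_*I/4$. For any bounded $g$ we have $F^2/L_*\ge2gF-L_*g^2$, and so
$$\frac I4\ge L_*\bigl[\delta^2-(g-\delta)^2\bigr]-[g\dot\sigma].\tag{10}$$

**Step 4: the choice of $g$.** We choose $g$ so that, up to a time derivative, $g\dot\sigma$ is controlled by (8) and $R$. For $a\ge b$, set
$$g=2\sigma\log\frac{2a}\sigma-\delta,\qquad\kappa=0,\qquad\Phi=\sigma^2\log\frac{2a}\sigma+\frac{3b^2-a^2}2.$$
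For $a\le b$, set
$$g=\delta,\qquad\kappa=a\log\frac ab-a+b,\qquad\Phi=ab\Bigl(1-\log\frac ab\Bigr)+\frac{a^2-b^2}2.$$
On the diagonal, both definitions give $g=\kappa=0$ and $\Phi=a^2$. In both regions, differentiation gives
$$\partial_a\Phi=g+\frac{b(b-\kappa)}a,\qquad\partial_b\Phi=g+b-\kappa.$$
Hence $\Phi$ is $C^1$ on $(0,\infty)^2$, and
$$\dot\Phi=g\dot\sigma+\tfrac12(q-\kappa b)(\xi+\psi).$$
Since $[\dot\Phi]=0$, (8) yields
$$[g\dot\sigma]\le\tfrac12[\kappa b(\xi+\psi)]+\mathcal E\le\tfrac12[\kappa^2]+\frac R8+\mathcal E.\tag{11}$$

**Step 5: conclusion.** Combining (9), (10) and (11), we obtain
$$\Bigl(L_*-\frac{L^2}{L_*}\Bigr)\Bigl[\frac{d^2}{4m}\Bigr]+[Q]\le C\mathcal E,\qquad Q=L_*\frac{\sigma^2\zeta^4}{1+\zeta^2}-L_*(g-\delta)^2-\frac{\kappa^2}2.$$
The first term is at least $\frac14(L_*-L)\mathbb E\|d\|_1^2$. To bound $Q$, we use $\log z\ge2(z-1)/(z+1)$ for $z\ge1$.

If $a\ge b$, then $0\le\zeta<1$ and
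$$0\le\delta-g=2\sigma\bigl(\zeta-\log(1+\zeta)\bigr)\le\frac{\sigma\zeta^2}{1+\zeta/2}.$$
Since $(1+\zeta/2)^2\ge1+\zeta^2$, we get $Q\ge0$.

If $a<b$, then $0\le\kappa\le(b-a)(1-2a/\sigma)=\sigma\zeta^2$. Hence $Q\ge\frac12(L_*-1)\sigma^2\zeta^4$.

Finally, $\int d=0$ and $\int\sigma^2\le4$, so Hölder's inequality gives
$$\Bigl(\frac{\|d\|_1}2\Bigr)^4=\Bigl(\int_{a<b}\sigma^2|\zeta|\Bigr)^4\le64\int_{a<b}\sigma^2\zeta^4.$$
Thus $[Q]\ge c\,\mathbb E\|d\|_1^4$, which proves the lemma. ∎

### B.3 Proof of Proposition 3.3

We first deduce a deterministic statement, which is also used in Appendix C.

**Lemma B.4.** *For every $\eta>0$ there are $T,\beta>0$, depending only on $\eta$, with the following property. Suppose $U^\star1=0$ and $L\le L_*+\beta$. Let $(u_t)_{-1\le t\le T}$ be a piecewise continuous path of densities, and let $h_t=U^\star\int_{t-1}^tu_s\,ds$. Then*
$$\int_0^T\|u_t-\mathsf s(h_t)\|_1\,dt\le\beta\quad\Longrightarrow\quad\|h_T\|_\infty\le\eta.$$

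*Proof.* Suppose first that $L\le L_*$ and $u_t=\mathsf s(h_t)$ for all $t\ge0$. Since $\mathsf s$ is Lipschitz, Picard iteration gives such a solution for every history on $[-1,0)$. Let $M_s=\sup_{|t-s|\le3}\|h_t\|_\infty$, which is at most $3L$.

Fix $s\ge5$ and $s'\ge s+10$. Multiply $h$ by the piecewise linear cutoff that vanishes outside $[s,s']$ and equals $1$ on $[s+1,s'-1]$. Extend the product periodically from $[s-3,s'+3]$ and give it a uniform random phase. The result is a stationary path.

Before the phase shift, and within this period, the derivative $\dot r$ of its residual is supported on $[s,s+2]\cup[s'-1,s'+1]$. On the first interval, its quantities $\|\dot r_t\|_\infty$, $\|d_t\|_1$ and $\|d_{t-1}\|_1$ are at most $CM_s$. On the second they are at most $CM_{s'}$. Lemma B.1, multiplied by the period, gives for the original solution
$$\int_{s+2}^{s'-1}\|d_t\|_1^4\,dt\le C(M_s^2+M_{s'}^2).\tag{12}$$

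In particular $\int_7^\infty\|d_t\|_1^4\,dt\le C$. By (7), $\|h_t\|_\infty^4\le C\int_{t-1}^t\|d\|_1^4$ for $t\ge2$. It follows that $M_s\to0$ and $\int_{11}^\infty M_s^4\,ds\le C$. Letting $s'\to\infty$ in (12) gives $\|h_t\|_\infty^8\le CM_s^4$ for $t\ge s+3$. Integrating over $s\in[11,t-3]$, we obtain
$$\|h_t\|_\infty^8\le\frac C{t-14}\qquad(t>14).$$
Choose $T$ so that this bound makes $\|h_T\|_\infty\le\eta/2$.

In the general case, let $U_0=\min(1,L_*/L)\,U$, so that $\|U-U_0\|_\infty\le3\beta$. Let $h^0$ be the exact solution for $U_0$ with the same history. Then
$$\|h_t-h_t^0\|_\infty\le C\beta+C\int_0^t\|h_s-h_s^0\|_\infty\,ds.$$
By Grönwall's inequality, $\|h_T-h_T^0\|_\infty\le\eta/2$ for small $\beta$. ∎

The first bound in Lemma A.1(1) does not use stationarity, and it holds once the chain has run for $k$ steps. Let $n\ge(T+2)k$. By Markov's inequality and Lemma B.4, $\|h_{n/k}\|_\infty\le\eta$ with probability at least $1-CT/(\beta\sqrt k)$. Proposition 3.3 follows from
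$$2d_{\mathsf{TV}}(\mathrm{Law}(X_n),\mu_{\mathsf{NL}})\le\mathbb E\|u_{n/k}-1\|_1\le Ck^{-1/2}+\mathbb E\|h_{n/k}\|_\infty.\qquad∎$$

## Appendix C. Proof for Section 3.1: sharpness

Linear instability alone does not prove Theorem 3.2. The chain might return to an unstable equilibrium and spend most of its time there. An oscillation might also average out in the marginal $\mu^k$. The proof excludes both possibilities.

### C.1 The example

For even $N\ge6$, let $\mu_{\mathsf{ref}}$ be uniform on $\mathcal X=\mathbb Z_N\cup\{\circ\}$. Set
$$U(x,y)=L\operatorname{sgn}\sin\frac{2\pi(y-x)}N\quad(x,y\in\mathbb Z_N),\qquad U(\circ,\cdot)=U(\cdot,\circ)=0.$$
Then $U^\star1=0$, so $\mu_{\mathsf{NL}}=\mu_{\mathsf{ref}}$. Also $\|U\|_\oplus=\|U\|_\infty=L$. Indeed, the average of $U(x,x+1)-U(x+1,x)$ over $\mathbb Z_N$ is $2L$, while this average vanishes for additive functions.

The neutral output $\circ$ detects fluctuations. We have $H_0(\circ)=0$, $\int H_0=0$ and $\int e^{H_0}\ge1+\frac12e^{-L}\|H_0\|_2^2$. Hence
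$$d_{\mathsf{TV}}(\mu^k,\mu_{\mathsf{NL}})\ge\frac1{N+1}\,\mathbb E\Bigl(1-\frac1{\int e^{H_0}}\Bigr)\ge\frac{e^{-2L}}{2(N+1)}\,\mathbb E\|H_0\|_2^2.\tag{13}$$

Consider the integral operator $Uf(x)=\int U(x,y)f(y)\mu_{\mathsf{ref}}(dy)$. The character $e^{2\pi ijx/N}$, extended by $0$ at $\circ$, is an eigenfunction. Its eigenvalue is $\frac{2iL}{N+1}\cot\frac{\pi j}N$ for odd $j$, and $0$ for even $j$. Let $\chi$ be the character with $j=1$, so that
$$U\chi=i\alpha\chi,\qquad\alpha=\frac{2L}{N+1}\cot\frac\pi N.$$
On the orthogonal complement of $\chi$ and $\bar\chi$, the operator norm is at most $\alpha/3$. As $N\to\infty$, $\alpha\to2L/\pi$.

The equation $\lambda=i\alpha(1-e^{-\lambda})$ has the simple root $\lambda=i\pi$ at $\alpha=\pi/2$. There, $d\lambda/d\alpha=2i/(1+i\pi/2)$ has positive real part. So for $\alpha$ slightly above $\pi/2$, there is a root near $i\pi$ with $\operatorname{Re}\lambda>0$. Define
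$$\varphi(s)=\frac{i\alpha}\lambda\bigl(1-e^{\lambda(s-1)}\bigr),\qquad\text{so that}\quad\varphi(0)=1,\quad\varphi(1)=0,\quad\varphi'=\lambda\varphi-i\alpha.$$
Let $\ell=i\alpha-\frac\pi2(1+i)\varphi$. At $\alpha=\pi/2$ we have $\varphi(s)=(1+e^{i\pi s})/2$ and
$$\int_0^1|\ell|=\frac\pi{2\sqrt2}\int_0^1|i-e^{i\pi s}|\,ds=2\sqrt2-2<0.9.$$
Fix an absolute $\alpha_0\in(0,1)$ so small that, for $\pi/2<\alpha<\pi/2+\alpha_0$, the root stays near $i\pi$, $\operatorname{Re}\lambda>0$ and $\int_0^1|\ell|\le0.9$.

### C.2 Proof of Theorem 3.2

Let $\eta$ be a small absolute constant, fixed in Step 1. Take $T,\beta$ from Lemma B.4. Choose $L>L_*$ close to $L_*$, and then $N$ large, so that
$$L\le\min(L',L_*+\beta,3),\qquad\pi/2<\alpha<\pi/2+\alpha_0.$$
All constants $C$ below are independent of $\eta,L,N$ and $k$.

We use the stationary chain without the time shift, and write $\hat f=\langle\chi,f\rangle$. Define
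$$z_t=(\varphi*\hat u)_t,\qquad Z_n=\frac1k\sum_{j=1}^k\varphi\Bigl(\frac{j-1}k\Bigr)\chi(X_{n-j}),\qquad\tau=k^{-1/3}.$$
Let $\mathcal G$ be the event that
$$\sup_{-2k\le t\le0}\|u_t-p_t\|_1\le\tau,\qquad\|e_0\|_\infty\le\tau,\qquad|Z_0-z_0|\le\tau.$$
It is determined by $(X_n)_{n<0}$. Each $e_n(y)$ is a sum of $k$ martingale differences of size $O(1/k)$. So is $Z_0-z_0$, up to an error $O(1/k)$. Azuma's inequality and a union bound give $\mathbb P(\mathcal G^c)\le CNk^2e^{-ck^{1/3}}$.

**Step 1: the unstable coordinate controls the whole field.** We show that, for large $k$,
$$\|H_0\|_2\le C(|Z_0|+\tau)\qquad\text{on }\mathcal G.\tag{14}$$
Let $h_t^\perp$ be the component of $h_t$ orthogonal to $\chi$ and $\bar\chi$. Put
$$B_t=\max(|\hat h_t|,\|h_t^\perp\|_2),\qquad f_t=u_t-1-h_t.$$
Since $h_t$ is real, $B_t$ is comparable to $\|h_t\|_2$. On $\mathcal G$, Lemma B.4 gives $\|h_t\|_\infty\le\eta$ for $-k-1\le t\le0$. For these $t$, (2) and $\int h_t=0$ imply
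$$\|f_t\|_1\le\tau+C\|h_t\|_2^2\le\tau+C\eta B_t.\tag{15}$$

We have $\hat h_t=i\alpha\int_{t-1}^t\hat u_s\,ds$ and $\hat u=\hat h+\hat f$. The definitions of $\varphi$ and $\ell$ then give
$$\dot z=\lambda z+\hat f,\qquad\hat h=\tfrac\pi2(1+i)z+\ell*(\hat h+\hat f).$$
The remaining component satisfies
$$h_t^\perp=\int_{t-1}^t\bigl(U^\star h_s^\perp+(U^\star f_s)^\perp\bigr)ds.$$
Recall that $\operatorname{Re}\lambda>0$, $\int|\ell|\le0.9$ and $\alpha/3\le0.9$. For $t\le0$, these three identities yield
$$|z_t|\le|z_0|+\int_t^0\|f_s\|_1\,ds,\qquad B_t\le C|z_t|+0.9\sup_{[t-1,t]}B+C\sup_{[t-1,t]}\|f\|_1.$$

Let $S=\sup_{-k\le t\le0}e^{t/20}B_t$. Insert (15) and multiply by $e^{t/20}$. Times in $[-k-1,-k]$ contribute at most $Ce^{-k/20}\le C\tau$. Therefore
$$S\le C(|z_0|+\tau)+(0.9e^{1/20}+C\eta)S.$$
Since $0.9e^{1/20}<0.95$, we can fix $\eta$ so that the last coefficient is at most $0.99$. Then $B_0\le C(|z_0|+\tau)$, and (14) follows.

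**Step 2: the unstable coordinate is not small.** Put $W=k(Z_1-Z_0)$. The properties of $\varphi$ give
$$W=\chi(X_0)+\sum_{j=1}^k\Bigl(\varphi\bigl(\tfrac jk\bigr)-\varphi\bigl(\tfrac{j-1}k\bigr)\Bigr)\chi(X_{-j})=\chi(X_0)+\lambda Z_0-\hat H_0+O(1/k).$$
In particular $|W|\le C$.

Let $\mathbb E'$ denote expectation given $(X_n)_{n<0}$. We have $\|\mathsf s(H_0)-1-H_0\|_1\le C\|H_0\|_2^2$ and $\int\chi=\int\chi^2=0$. On $\mathcal G$, (14) therefore gives
$$\mathbb E'W=\lambda Z_0+O(|Z_0|^2+\tau^2),$$
$$\mathbb E'|W|^2=\tfrac N{N+1}+O(|Z_0|+\tau),\qquad\mathbb E'W^2=O(|Z_0|+\tau).$$

Let $\Psi(Z)=\log(1+k|Z|^2)$ and $A=1+k|Z_0|^2$. The function $Y\mapsto\log(1+|Y|^2)$ has bounded first and third derivatives. Taylor's formula gives
$$k\bigl(\Psi(Z_1)-\Psi(Z_0)\bigr)=\frac{2k\operatorname{Re}(\bar Z_0W)}A+\frac{|W|^2-k\operatorname{Re}(\bar Z_0^2W^2)}{A^2}+O(k^{-1/2}).$$
Note that $k|Z_0|^2\le A$ and $k|Z_0|\tau^2/A\le\sqrt k\,\tau^2=k^{-1/6}$. Hence, on $\mathcal G$,
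$$k\,\mathbb E'\bigl(\Psi(Z_1)-\Psi(Z_0)\bigr)\ge2\operatorname{Re}\lambda\Bigl(1-\frac1A\Bigr)+\frac1{2A^2}-C|Z_0|-Ck^{-1/6}.$$
The first two terms on the right sum to at least $\min(\operatorname{Re}\lambda,1/8)$, as the cases $A\ge2$ and $A\le2$ show. Off $\mathcal G$, the left side is $O(\sqrt k)$. By stationarity, the left side has mean zero. It follows that $\liminf_k\mathbb E|Z_0|>0$.

**Step 3: conclusion.** We have $|z_0|\le C\int_{-1}^0\|u_t-1\|_1\,dt$ and $\|\mathsf s(H_n)-1\|_1\le C\|H_n\|_2$. So $\mathbb E|Z_0|\le C\,\mathbb E\|H_0\|_2+o(1)$. Thus $\liminf_k\mathbb E\|H_0\|_2^2>0$, and (13) proves the theorem. ∎

## Appendix D. Proof for Section 3.2

### D.1 Proof of Theorem 3.4

Take the stationary path of Lemma A.1, and let $\nu=w*p$. Since $w\ge0$ and $w(1)=0$, we have $w'(1)\le0$. Let $\Gamma$ be the measure $w''(s)\,ds$ on $[0,1]$ plus an atom of mass $-w'(1)$ at $1$. Then $\Gamma\ge c\,ds$. Applying (6) twice gives
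$$\dot\nu_t=\int_0^1(p_{t-s}-p_t)\,w'(s)\,ds,\qquad\ddot\nu_t=w(0)\dot p_t+\int(p_{t-s}-p_t)\,\Gamma(ds).$$

We compute $\mathbb E\langle h,\ddot\nu\rangle$ in two ways. First, $\langle h,\dot p\rangle=\frac d{dt}\int p\log p$ has mean zero, and stationarity gives
$$\mathbb E\langle h_0,p_0-p_{-s}\rangle=\mathbb E\,D_{\mathsf{KL}}(p_{-s}\|p_0).$$
Second, $h=U^\star\nu+r$, and antisymmetry gives $\omega(\nu,\ddot\nu)=\frac d{dt}\omega(\nu,\dot\nu)$, which also has mean zero. Comparing the two computations yields the identity
$$\int\mathbb E\,D_{\mathsf{KL}}(p_{-s}\|p_0)\,\Gamma(ds)=-\mathbb E\langle r,\ddot\nu\rangle=\mathbb E\langle\dot r,\dot\nu\rangle.$$

Let $K=\int_0^1\mathbb E\|p_{-s}-p_0\|_1^2\,ds$. By Pinsker's inequality, the left side is at least $cK$. By Lemma A.1(1) and the formula for $\dot\nu$, the right side is at most $CL\varepsilon\sqrt K$. Hence $K\le CL^2\varepsilon^2$.

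By (4), $\mathbb E\|h_0\|_\infty^2\le C(1+L)^6\varepsilon^2$. Lemma A.1(2) now gives
$$d_{\mathsf{TV}}(\mu^k,\mu_{\mathsf{NL}})\le C(1+L)^7\varepsilon^2=C\,\frac{L^2(1+L)^8}k.\qquad∎$$

### D.2 Proof of Proposition 3.5

Use the example of Appendix C.1 with $N=6$ and the given $L$. Inequality (13) holds for every profile. Every conditional density of the chain is at least $e^{-2L}$. Orthogonality of martingale differences then gives
$$\mathbb E\|e_0\|_2^2\ge e^{-2L}\|U\|_2^2\sum_{j=1}^kw_j^2\ge\frac{e^{-2L}\|U\|_2^2}k.$$
On the other hand, $e_0=H_0-\sum_jw_jU^\star(\mathsf s(H_{-j})-1)$, and (2) gives $\|\mathsf s(H_{-j})-1\|_1\le e^L\|H_{-j}\|_2$. By stationarity,
$$\mathbb E\|e_0\|_2^2\le(1+Le^L)^2\,\mathbb E\|H_0\|_2^2.$$
Combining these two bounds with (13) proves the claim. ∎
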